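# Optimal Decision Rules for the Infinite-Horizon Stationary Triangular E Model Are Not Computable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the triangular E model of chance-constrained programming over an infinite horizon. Each period has one nonnegative decision and one constraint. The coefficients are the same in every period, and the right-hand sides are independent and identically distributed.

For every rational discount factor in $(0,1)$ it is shown that no algorithm decides whether the optimal value equals a specified rational number. Moreover, no algorithm that always halts finds an optimal first decision to a certain fixed accuracy. These results hold for nonnegative coefficients with a fixed, very large number of lags. They apply to constraints imposed with probability one, and to specified total, conditional, and linear-rule versions of the chance constraints.

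The main step is the construction of one convex polytope $K\subset\mathbb R^5\times\mathbb R^5$ for which it is undecidable whether a given rational point starts an infinite sequence with all consecutive pairs in $K$.

## 1. INTRODUCTION

Charnes and Kirby [1] studied an $n$-period E model in which each period adds one decision, one coupling constraint, and one sign constraint. For independent random variables and sign constraints that do not bind, they reduced the model to $n$ problems in one variable. For identically distributed variables a single such problem suffices, however long the horizon. For binding sign constraints they gave necessary conditions, and they regarded the case in which all probabilities equal 1 as the simple one.

This leaves a basic question. If every period has the same data, can the model still be reduced to one finite problem when the sign constraints bind? We show that for the discounted infinite-horizon model it cannot, in a strong sense. Even when all probabilities equal 1 and all coefficients are nonnegative, the exact optimal value is undecidable. There is also no computable bound on how far one must look ahead to find the first decision to a fixed accuracy (Theorem 2). If small negative coefficients and a prescribed history are allowed, even the value cannot be approximated (Theorem 3).

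The difficulty is already present in the deterministic equivalent, which is a stationary linear program. Such programs and their finite truncations have long been studied; see Grinold [4] and, for planning horizons, Bean and Smith [5]. Theorem 1 shows that their feasibility from a given initial state is undecidable, with five bounded real state variables.

The closest undecidability results known to us all use something nonconvex:

- Moore [6] and Koiran, Cosnard, and Garzon [7] use piecewise affine maps.
- Narendran [8] uses integer unknowns.
- Ben-Amram, Genaim, and Masud [9] use integer variables together with a piecewise linear operation or an irrational coefficient. For conjunctions of rational linear inequalities they obtain an exponential-space lower bound and leave decidability open.
- Fijalkow et al. [10] use nonconvex control sets. For convex ones they prove hardness relative to open problems on linear recurrences.

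Keeping a linear orbit in a polyhedron forever, as in Ahmadi and Günlük [11], is tied to the Positivity Problem for linear recurrences [12], whose undecidability has not to our knowledge been proved. We know of no earlier undecidability proof for a single convex polyhedral transition relation over the reals.

The obstacle is that a convex program can mix the branches of a computation. We let the state carry, along with a number $r$ that encodes a queue, a claimed value of $r^2$. Any mixing pushes the claim below the true square. The dynamics then magnify the deficit until the claim becomes negative, which a linear inequality forbids.

Several ingredients are borrowed. Words are encoded by real numbers as in [6, 7], and the queue machine is a variant of Post's tag systems [13]. Convex hulls of unions and linearized products are standard in integer programming [14, 15]. The self-similarity of the circle and the parabola underlies the approximations of Ben-Tal and Nemirovski [16] and Yarotsky [17]. The new point is that for a queue machine the convex relaxation is exact over an infinite horizon (Lemma 3).

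## 2. STATEMENT OF THE PROBLEM

Periods are numbered from 0, and decisions with negative index are zero. Write $(a*X)_j=\sum_{l=0}^{L}a_lX_{j-l}$. We consider the problem

maximize
$$\sum_{j\ge0}c_jE(X_j)$$
subject to
$$P\big((a*X)_j\le b_j\big)\ge\alpha,\qquad P(X_j\ge0)\ge\beta,\qquad j=0,1,\dots\tag{1}$$

The assumptions are as follows.

(a) The $a_l$ are rational, $a_0>0$, and the negative $a_l$, if any, have total absolute value at most $a_0/2$.

(b) The $c_j$ are nonnegative and summable.

(c) The $b_j$ are independent and identically distributed, and $X_j$ is a measurable function of $b_0,\dots,b_{j-1}$. In particular $X_0$ is a number.

(d) One of the following three cases is fixed.

*Case A (total constraints, as in [1]).* Here $0<\alpha\le1$ and $\beta=1$. The density of $b_j$ is $\alpha$ on $[1,2]$ and $1-\alpha$ on $[-2,-1]$. For $\alpha=1$ this is linear programming under uncertainty with uniform right-hand sides.

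*Case B (conditional constraints; see [3]).* Here $0<\alpha<1$ and $0<\beta\le1$. The probabilities in Problem 1 are conditioned on $b_0,\dots,b_{j-1}$, and the constraints hold almost surely. The distribution function of $b_j$ is continuous and strictly increasing, with $P(b_j\ge1)=\alpha$.

*Case C (linear rules, as in [2]).* Here $\frac12\le\alpha<1$ and $\frac12\le\beta\le1$. Each $X_j$ is affine, and $b_j$ is normal with $P(b_j\ge1)=\alpha$.

The special law in Case A has a reason. If all $a_l\ge0$, $c_1>0$, and $P(b_j\ge0)>\alpha$, the model with total constraints is unbounded, since $X_1$ can be made arbitrarily large on an event of small fixed probability.

We compare Problem 1 with the problem

maximize
$$\sum_{j\ge0}c_jx_j$$
subject to
$$(a*x)_j\le1,\qquad x_j\ge0,\qquad j=0,1,\dots\tag{2}$$

A feasible $x$ is called a *plan*, and $(a*x)_j\le1$ is called *row $j$*. If $x\ge0$ satisfies rows $0,\dots,j-1$, then assumption a and induction give
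$$x_l\le 2/a_0\quad(l<j),\qquad (a*x)_j\ge-1.\tag{3}$$
Hence the plans form a compact set in the product topology, and an optimal plan exists.

**Lemma 1.** Every plan is a feasible rule for Problem 1, and the expectation of every feasible rule is a plan. Thus the two problems have the same value and the same optimal first decisions.

*Proof.* The first statement holds because $P(b_j\ge1)=\alpha$. Now let $X$ be a feasible rule.

In Case A, suppose that rows $0,\dots,j-1$ hold almost surely. Then $(a*X)_j\ge-1$ by Eq 3. The function $u\mapsto P(b_j\ge u)$ equals $\alpha$ on $[-1,1]$ and is smaller for $u>1$. Since $b_j$ is independent of $(a*X)_j$, row $j$ holds almost surely as well.

In Case B, the sign constraints and the rows hold almost surely because $X_j$ and $(a*X)_j$ are functions of the conditioning variables. In both cases $X$ is bounded, and we take expectations.

In Case C, let $x=E(X)$. Each $X_j$ is normal or constant, so $\beta\ge\frac12$ gives $x_j\ge0$. Let $b_j$ have standard deviation $\sigma$, and let $q\ge0$ be the standard normal $\alpha$-quantile, so that $E(b_j)=1+q\sigma$. The normal variable $b_j-(a*X)_j$ has standard deviation at least $\sigma$. Its mean is therefore at least $q\sigma$, which gives $(a*x)_j\le1$. ∎

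## 3. THE FIVE-VARIABLE SUBPROBLEM

A *queue machine* has symbols $0,\dots,s-1$ and states $0,\dots,Q-1$. A configuration is a state $q$ together with a nonempty word $\sigma_0\sigma_1\cdots\sigma_\ell$. Its *index* is $i=sq+\sigma_0$.

For each index in a set $I$ there is an instruction $(q',\sigma',\sigma'')$. It changes the state to $q'$ and the word to $\sigma_1\cdots\sigma_\ell\sigma'\sigma''$. The machine halts when the index is not in $I$. The following routine fact is proved in App A.

**Lemma 2.** There is a fixed queue machine with this property. From any Turing machine and input one can compute a configuration from which the queue machine halts if and only if the Turing machine does.

Fix this queue machine, and put $M=sQ$ and $\lambda=32M^2$. To a configuration assign the numbers
$$r=sq+\sum_{\nu=0}^{\ell}\sigma_\nu\lambda^{-\nu},\qquad p=\lambda^{-\ell}.$$
If the index is $i$, then $i\le r\le i+s/\lambda$. Instruction $i$ acts by
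$$r'=\lambda r+g_ip+e_i,\qquad p'=p/\lambda,\tag{4}$$
where $g_i=\sigma'+\sigma''/\lambda\in[0,s]$ and $e_i=sq'-\lambda i$.

The *code* of the configuration is the point $(r,p,r^2,rp,p^2)$. For a general point $z=(r,p,y_1,y_2,y_3)$, define the affine map $F_i$ by Eq 4 together with
$$
\begin{aligned}
y_1'&=\lambda^2y_1+2\lambda g_iy_2+g_i^2y_3+2e_i(\lambda r+g_ip)+e_i^2,\\
y_2'&=y_2+(g_iy_3+e_ip)/\lambda,\\
y_3'&=y_3/\lambda^2 .
\end{aligned}
$$
Define the *defects*
$$\Delta_1=r^2-y_1,\qquad \Delta_2=rp-y_2,\qquad \Delta_3=p^2-y_3 .$$
Expanding the products shows that $F_i$ transforms them by
$$\Delta_1'=\lambda^2\Delta_1+2\lambda g_i\Delta_2+g_i^2\Delta_3,\qquad \Delta_2'=\Delta_2+g_i\Delta_3/\lambda,\qquad \Delta_3'=\Delta_3/\lambda^2.\tag{5}$$
In particular, $F_i$ takes the code of a configuration of index $i$ to the code of its successor.

Every code of index $i$ lies in the box
$$B_i=[i,\,i+s/\lambda]\times[0,1]\times[0,M^2]\times[0,M]\times[0,1].$$
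On $B_i$ we have $0\le r\le M$. For $i\in I$ we also have $0\le r'\le2M$, since $r'=sq'+\lambda(r-i)+g_ip$. The $r$-intervals of different boxes are at distance at least $\frac12$. Let
$$K=\operatorname{conv}\ \bigcup_{i\in I}\{(z,F_i(z)):z\in B_i\}.$$
This is a rational polytope. A *path* is a sequence $z_0,z_1,\dots$ with $(z_t,z_{t+1})\in K$ for each consecutive pair.

Each set in the union is convex. Hence every point of $K$ can be written as
$$(z,z')=\sum_{i\in I}\theta_i\,\big(Z_i,F_i(Z_i)\big),\qquad Z_i\in B_i,\quad\theta_i\ge0,\quad\sum_i\theta_i=1.\tag{6}$$
Put $\mu=\sum_{i<j}\theta_i\theta_j$. This number is zero exactly when a single instruction is used. Finally, let
$$\Phi(z)=\Delta_1(z)-|\Delta_2(z)|.$$

**Lemma 3.** If Eq 6 holds and $\Delta_3(z)=0$, then $\Delta_3(z')=0$ and
$$\Phi(z')\ge\lambda^2\Phi(z)+\mu.\tag{7}$$

*Proof.* All the maps $F_i$ act in the same way on $p$ and $y_3$. Hence $\Delta_3(z')=\Delta_3(z)/\lambda^2=0$.

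Regard $i$ as random with law $\theta$. Write $\langle\cdot\rangle$, Var, and Cov for means, variances, and covariances of quantities evaluated at $Z_i$, with primes referring to $F_i(Z_i)$. By the definition of the defects,
$$
\begin{aligned}
\langle\Delta_1\rangle&=\Delta_1(z)+\operatorname{Var}r,\\
\langle\Delta_2\rangle&=\Delta_2(z)+\operatorname{Cov}(r,p),\\
\langle\Delta_3\rangle&=\Delta_3(z)+\operatorname{Var}p .
\end{aligned}\tag{8}
$$
The same identities hold with primes. We also have
$$\operatorname{Cov}(f,h)=\sum_{i<j}\theta_i\theta_j(f_i-f_j)(h_i-h_j).$$
Thus $|\operatorname{Cov}(f,h)|$ is at most $\mu$ times the product of the lengths of the ranges of $f$ and $h$. The separation of the boxes gives $\operatorname{Var}r\ge\mu/4$.

The ranges of $r,\ p,\ g,\ g^2,\ \Delta_2,\ \Delta_3,\ r',\ p'$ have lengths at most $M,\ 1,\ M,\ M^2,\ 2M,\ 2,\ 2M,\ 1/\lambda$, respectively. From Eq 8,
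$$|\langle\Delta_2\rangle|\le|\Delta_2(z)|+M\mu,\qquad|\langle\Delta_3\rangle|\le\mu .$$
Using $\langle fh\rangle=\langle f\rangle\langle h\rangle+\operatorname{Cov}(f,h)$ and $0\le g\le M$, we obtain
$$|\langle g\Delta_2\rangle|\le M|\Delta_2(z)|+3M^2\mu,\qquad|\langle g\Delta_3\rangle|\le3M\mu,\qquad|\langle g^2\Delta_3\rangle|\le3M^2\mu .$$
Eqs 5 and 8 now give
$$
\begin{aligned}
\Delta_1(z')&=\lambda^2\big(\Delta_1(z)+\operatorname{Var}r\big)+2\lambda\langle g\Delta_2\rangle+\langle g^2\Delta_3\rangle-\operatorname{Var}r'\\
&\ge\lambda^2\Delta_1(z)-2\lambda M|\Delta_2(z)|+\big(\lambda^2/4-6\lambda M^2-7M^2\big)\mu
\end{aligned}
$$
and
$$|\Delta_2(z')|=\big|\langle\Delta_2\rangle+\langle g\Delta_3\rangle/\lambda-\operatorname{Cov}(r',p')\big|\le|\Delta_2(z)|+2M\mu .$$
Subtract the second estimate from the first. Since $2\lambda M+1\le\lambda^2$ and
$$\lambda^2/4-6\lambda M^2=64M^4\ge7M^2+2M+1,$$
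Eq 7 follows. ∎

**Theorem 1**

*An infinite path starts at the code of a configuration if and only if the queue machine runs forever from that configuration. The path is then the sequence of codes of the run. Consequently, for the fixed rational polytope $K\subset\mathbb R^5\times\mathbb R^5$, it is undecidable whether a given rational point starts an infinite path.*

*Proof.* The codes of an infinite run form a path. Conversely, let an infinite path start at a code $z_0$. Choose a representation (6) for each step, with corresponding number $\mu_t$.

All defects of $z_0$ vanish. By Lemma 3 and induction, for all $t$,
$$\Phi(z_t)\ge0,\qquad \Phi(z_{t+1})\ge\lambda^2\Phi(z_t)+\mu_t .$$
If some $\mu_t$ were positive, $\Phi$ would tend to infinity along the path. But every $z_t$ lies in the convex hull of the boxes, where $\Phi\le r^2-y_1\le M^2$. Hence every $\mu_t$ is zero.

Each step therefore has $z_t\in B_i$ and $z_{t+1}=F_i(z_t)$ for one $i\in I$. The boxes are disjoint, so if $z_t$ is a code, then $i$ is its index. By induction the path is the run of the machine, and the run never halts. The last assertion follows from Lemma 2. ∎

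The proof uses the fact that the memory is a queue. Every instruction magnifies $r$ by the same factor $\lambda$, so the defect $\Delta_1$ outgrows the other errors that mixing introduces.

## 4. THE INFINITE-HORIZON PROBLEM

We first write the path condition as a system of equations. Two runs are carried side by side, with a share $\rho$ given to the first.

**Lemma 4.** From any two configurations one can compute rational matrices $D$ and $G\ge0$ and a rational vector $h$, of dimensions independent of the configurations, such that the system
$$Du_t+Gu_{t-1}=h,\qquad u_t\ge0\quad(t\ge0),\qquad u_{-1}=0\tag{9}$$
has the following properties. Let $\rho$ denote the first coordinate of $u_0$.

(i) In every solution all coordinates are at most 1, and the coordinates of $u_0$ sum to $2+\rho$.

(ii) A number $\rho\in[0,1]$ occurs in a solution if and only if both of the following hold: $\rho=0$ or the first run is infinite; and $\rho=1$ or the second run is infinite.

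*Proof.* Let $z^1,z^2$ be the two codes, and let $(f_\nu,f'_\nu)$ be the vertices of $K$. The vector $u_t$ consists of a scalar $\rho_t$ and, for $d=1,2$, vectors $\theta^d_t,\eta^d_t$ indexed by $\nu$ and a scalar $\zeta^d_t$. With $|\cdot|$ denoting the sum of coordinates, the equations are
$$\theta^d_{t-1}-\eta^d_t=0,\qquad|\theta^d_t|=|\eta^d_t|+\zeta^d_t,\qquad|\theta^1_t|=\rho_t,\qquad|\theta^2_t|=1-\rho_t,$$
$$\sum_\nu\theta^d_{t,\nu}(f_\nu-z^d)=\sum_\nu\eta^d_{t,\nu}(f'_\nu-z^d).$$
Lagged variables occur only in the first equation, so $G\ge0$. Property i is immediate.

The masses $|\theta^1_t|$ and $|\theta^2_t|$ are nondecreasing and have sum 1, so they are constant. If mass $d$ is positive, put
$$(z_t,z'_t)=\frac1{|\theta^d_t|}\sum_\nu\theta^d_{t,\nu}(f_\nu,f'_\nu)\in K.$$
The last equation then says that $z_0=z^d$ and $z_t=z'_{t-1}$ for $t\ge1$. Conversely, an infinite path from $z^d$ supplies weights of any prescribed mass, and mass zero is always possible. Property ii follows from Theorem 1. ∎

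The next step fits a system with many rows and columns into one sequence of coefficients. Let $A$ and $A'$ have rows $i=1,\dots,m$, with $m\ge2$, and columns $v=0,\dots,k-1$. Suppose that
$$|A_{i0}|+|A'_{i0}|\le2,\qquad|A_{iv}|+|A'_{iv}|\le\tfrac12\quad(v\ge1).\tag{10}$$

Put $N=k2^{m+1}$ and $n_i=N+k2^i$. The numbers $n_i-v$ are distinct and lie in $(N,3N/2]$. Call their residues modulo $N$ *reserved*. Define
$$a_{n_i-v}=A_{iv},\qquad a_{N+n_i-v}=A'_{iv},\qquad a_l=\tfrac14\ \text{ if }0\le l<2N\text{ and }l\text{ has unreserved residue},\tag{11}$$
and let all other $a_l$ be zero. Then $a_0=\frac14$, and we may take $L=3N$.

*Block $t$* consists of the variables $x_{Nt},\dots,x_{Nt+N-1}$. The first $k$ of them are *active* and form a vector $\xi_t$, with $\xi_{-1}=0$. The others are *idle*. For $t\ge0$, row $Nt+n_i$ is called *test row $(t,i)$*.

**Lemma 5.**

(i) The active variables contribute $(A\xi_t+A'\xi_{t-1})_i$ to test row $(t,i)$.

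(ii) An idle variable of block $t$ has coefficient $\frac14$ in all but at most one of the test rows $(t,1),\dots,(t,m)$. Idle variables of later blocks have nonnegative coefficients in these rows.

(iii) Suppose that $x\ge0$, all idle variables vanish, and for all $t$ we have $\xi_{t,0}\le1.3$ and $\xi_{t,v}\le1/(10k)$ for $v\ge1$. Then every row that is not a test row holds.

*Proof.* In test row $(t,i)$, the variable $x_{Nt'+v}$ has lag $N(t-t')+n_i-v$. This gives i.

For ii, consider $x_{Nt+q}$ with $k\le q<N$. Its lag $n_i-q$ lies in $(0,2N)$. The lag has reserved residue only if
$$\lfloor q/k\rfloor\equiv2^i-2^{i'}\pmod{2^{m+1}}$$
for some $i'$. The left side is not congruent to zero, so $i'\ne i$. The differences $2^i-2^{i'}$ with $i\ne i'$ are distinct and lie in $(-2^m,2^m)$, so at most one $i$ is possible. Variables of later blocks have lag less than $N$, and hence coefficient $0$ or $\frac14$.

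For iii, let $j$ not be a test row. The variables $x_{Nt}$ enter it at lags congruent to $j$. If this residue is unreserved, or is that of some $n_i-v$ with $v\ge1$, their coefficients have total absolute value at most $\frac12$. If it is the residue of $n_i$, then $j=n_i-N<N$ and these coefficients vanish. For each $v\ge1$, the coefficients of the variables $x_{Nt+v}$ have total absolute value at most 2. Thus $(a*x)_j\le0.65+0.2<1$. ∎

**Theorem 2**

*Fix a rational $\gamma\in(0,1)$ and put $c_j=\gamma^j$. There are an integer $L$ and positive rationals $V^*$ and $\varepsilon$, depending only on $\gamma$, such that the following hold for Problem 1 in each of Cases A, B, and C. The input is a list of rationals $a_0>0$ and $a_1,\dots,a_L\ge0$.*

*(i) No algorithm decides whether the optimal value equals $V^*$.*

*(ii) No algorithm halts on every input and, whenever the optimal first decision is unique, returns it with error at most $\varepsilon$.*

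*Proof.* By Lemma 1 it is enough to treat Problem 2. We may assume that $\gamma\le\frac1{10}$. Indeed, multiplying all lags by an integer $R$ splits the problem into $R$ independent copies with discount factor $\gamma^R$. The value is that of one copy times $1+\gamma+\dots+\gamma^{R-1}$, and $x_0$ is the first decision of one copy.

*Construction.* Take two configurations and form system 9, numbering its coordinates $1,\dots,k-1$. Scale its equations so that all entries of $D,G,h$ have absolute value at most $\frac1{10}$. Adjoin the equation $0=0$, and let $m$ be the resulting number of equations. Adjoin also a zero column, numbered 0, to $D$ and $G$. Put
$$\delta=\frac{\gamma^k}{13k},\qquad H_{iv}=1+D_{iv}-\delta h_i\in[0.8,1.2].$$
Consider the system
$$Hw_t+Gw_{t-1}=\mathbf 1,\qquad w_t\ge0\quad(t\ge0),\qquad w_{-1}=0.\tag{12}$$
The adjoined row says that $\sum_vw_{t,v}=1$. The other rows then say that $Dw_t+Gw_{t-1}=\delta h$. Hence the solutions of systems 9 and 12 correspond by
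$$w_{t,v}=\delta u_{t,v}\quad(v\ge1),\qquad w_{t,0}=1-\delta\sum_{v\ge1}u_{t,v}.$$
The last quantity is positive by Lemma 4(i).

With $N=k2^{m+1}$, define
$$S_v=\frac1m\sum_i\big(H_{iv}+\gamma^NG_{iv}\big)\in[0.8,1.3],\qquad\kappa_v=\gamma^v/S_v,$$
$$A_{iv}=\kappa_vH_{iv},\qquad A'_{iv}=\kappa_vG_{iv}.$$
These entries are nonnegative and $A_{iv}+A'_{iv}\le2\gamma^v$, so Eq 10 holds. Define $a$ by Eq 11. The numbers $N$, $L$, and $\delta$ do not depend on the configurations.

*An upper bound.* Give test row $(t,i)$ the multiplier $\gamma^{Nt}/m$, and give all other rows the multiplier zero. The multipliers sum to
$$V^*=\frac1{1-\gamma^N}.$$
Let $\pi_l$ be the coefficient of $x_l$ in the resulting combination of rows. For an active variable, $l=Nt+v$, Lemma 5(i) gives
$$\pi_l=\gamma^{Nt}\kappa_vS_v=\gamma^l .$$
For an idle variable of block $t$, Lemma 5(ii) and $a\ge0$ give
$$\pi_l\ge\gamma^{Nt}\cdot\frac14\cdot\frac{m-1}m\ge\frac{\gamma^{Nt}}8>\gamma^l .$$
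All terms are nonnegative, so the sums may be rearranged. Every plan therefore satisfies
$$\sum_l\gamma^lx_l\le\sum_l\pi_lx_l\le V^* .$$
Equality holds throughout if and only if all idle variables vanish and all test rows are tight.

*When the bound is attained.* If a plan has value $V^*$, then $w_{t,v}=\kappa_v\xi_{t,v}$ solves system 12. Conversely, given a solution of system 12, put $\xi_{t,v}=w_{t,v}/\kappa_v$ and set the idle variables to zero. The test rows are then tight. Moreover,
$$\xi_{t,0}\le1.3,\qquad \xi_{t,v}\le1.3\,\delta\gamma^{-k}=\frac1{10k}\quad(v\ge1),$$
so the other rows hold by Lemma 5(iii).

Since an optimal plan exists, the value equals $V^*$ if and only if system 9 has a solution. In that event the optimal plans are exactly those obtained from its solutions, and their first decisions are
$$x_0=S_0\big(1-\delta(2+\rho)\big).\tag{13}$$

*Proof of i.* Take the two configurations equal. By Lemma 4(ii), the value is $V^*$ if and only if the run is infinite. This is undecidable by Lemma 2.

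*Proof of ii.* Let $\varepsilon=\delta/3$, and let $\varphi_e$ be the partial function computed by program $e$. From $e$ compute two configurations. The first is to halt exactly when $\varphi_e(e)=0$, and the second exactly when $\varphi_e(e)=1$.

If $\varphi_e(e)\in\{0,1\}$, Lemma 4(ii) shows that system 9 is solvable and that every solution has $\rho=\varphi_e(e)$. The optimal first decision is then unique. Its two possible values in Eq 13 are computable from $e$ and differ by at least $0.8\delta>2\varepsilon$.

An algorithm as in ii would therefore give a total computable function $\psi$, with values in $\{0,1\}$, such that $\psi(e)=\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. Taking $e$ to be a program for $1-\psi$ gives a contradiction. ∎

**Corollary 1.** For the inputs of Theorem 2:

(i) No algorithm converts the model into a program with the same optimal value that has finitely many variables, a rational polynomial objective, and finitely many rational polynomial constraints.

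(ii) There is no total computable horizon $n(a)$ such that, whenever the optimal first decision is unique, every optimal solution of the $n(a)$-period truncation of Problem 2 has its first decision within $\varepsilon$ of it.

*Proof.* Whether a program as in i has value $V^*$ is decidable by Tarski's theorem [18]. This would contradict Theorem 2(i). Given a horizon as in ii, solving the truncated linear program would contradict Theorem 2(ii). ∎

For these inputs the value can still be approximated. Every decision is at most $1/a_0$, and a solution of the $n$-period truncation becomes a plan when its last $L$ decisions, and all later ones, are set to zero. For $n\ge L$ the truncated value therefore differs from the true value by at most $\gamma^{n-L}/(a_0(1-\gamma))$.

## 5. COEFFICIENTS OF BOTH SIGNS

With negative coefficients, present decisions can create future obligations. If the first decisions have already been made, even approximation of the value becomes impossible. Lemma 1 applies unchanged when finitely many initial decisions are prescribed constants.

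**Theorem 3**

*There are integers $N,L$ and a fixed history $x_0,\dots,x_N$ with the following property. From any Turing machine and input one can compute $a_0,\dots,a_L$ satisfying assumption a such that the history can be continued feasibly forever, and the maximum of $E(X_{N+1})$ over feasible continuations is $0$ if the machine halts and $1$ otherwise. This holds in each of Cases A, B, and C. Hence no algorithm finds this maximum with error less than $\frac12$.*

*Proof.* Apply Lemma 4 to the configuration given by Lemma 2 and to a second configuration whose run is infinite. System 9 is then solvable. The largest possible $\rho$ is 0 if the given machine halts and 1 otherwise.

Write each equation of system 9 as two inequalities. Number these $4,\dots,m$ and denote them again by $Du_t+Gu_{t-1}\le h$, with coordinates $1,\dots,k-1$. Scale them so that all entries have absolute value at most $\tau=1/(16mk)$. Put $\delta=1/(10k)$.

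Write $\xi_t=(s_t,w_t)$, where $s_t$ is coordinate 0. Choose $A$ and $A'$ so that $(A\xi_t+A'\xi_{t-1})_i$ equals
$$
\begin{cases}
s_{t-1},& i=1,2,\\
(1+\tau)s_{t-1}-\tau s_t,& i=3,\\
(1-\delta h_i)s_{t-1}+(Dw_t+Gw_{t-1})_i,& i\ge4 .
\end{cases}
$$
Eq 10 holds, and we define $a$ by Eq 11. Each of the $2mk$ entries of $A$ and $A'$ is at least $-\tau$. The negative coefficients thus total at most $\frac18=a_0/2$ in absolute value, as assumption a requires. Prescribe
$$x_0=x_N=1,\qquad x_1=\dots=x_{N-1}=0 .$$

Given a solution $u$ of system 9, put $s_t=1$ and $w_t=\delta u_{t-1}$ for $t\ge0$, and set the idle variables to zero. The test rows hold by the displayed formulas, and the other rows hold by Lemma 5(iii). This plan has the prescribed history, and $x_{N+1}=\delta\rho$.

Conversely, take any plan with this history. Suppose that $s_{t-1}\ge1$ and that the idle variables of blocks $0,\dots,t-1$ vanish. This is true for $t=1$.

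Add test rows $(t,1)$ and $(t,2)$. The active variables contribute $2s_{t-1}$. By Lemma 5(ii), each idle variable of block $t$ has coefficient at least $\frac14-\tau>0$, and later idle variables have nonnegative coefficients. The right side is 2. Hence $s_{t-1}=1$, and the idle variables of block $t$ vanish.

Test row $(t,3)$ now gives $s_t\ge1$, which continues the induction. The remaining test rows give $Dw_t+Gw_{t-1}\le\delta h$. Since $w_0=0$, the vectors $u_t=w_{t+1}/\delta$ solve system 9, and again $x_{N+1}=\delta\rho$.

The maximum of $x_{N+1}$ is thus $0$ or $\delta$ according as the machine halts or not. Finally, replace $a$ by $\delta a$ and $x$ by $x/\delta$, and apply Lemma 1. ∎

## 6. LINEAR LOOPS AND CONSTRAINED LINEAR SYSTEMS

Theorem 1 also applies to the linear-constraint loops of [9] and to the controlled invariant sets of [19].

**Corollary 2.** Each of the following is undecidable.

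(i) Whether a certain fixed loop, defined by a conjunction of rational linear inequalities, has an infinite execution from a given initial state. Five variables suffice over $\mathbb R$ or $\mathbb Q$, and six over $\mathbb Z$.

(ii) Whether the linear system $(z,w)\mapsto(w,u)$ on $\mathbb R^{10}$, with free control $u\in\mathbb R^5$, can be kept in the fixed polytope $K$ forever from a given rational state.

(iii) For a certain fixed rational polytope in $\mathbb R^5\times\mathbb R^5$, whether some finite path leads from a given rational point to the subspace $r=y_1=0$.

*Proof.* Over $\mathbb R$ and $\mathbb Q$, statement i is Theorem 1, since codes are rational. Over $\mathbb Z$, use variables $(n,Z)\in\mathbb Z\times\mathbb Z^5$ and the linear conditions
$$n\ge1,\qquad n'=\lambda^2n,\qquad(Z,Z'/\lambda^2)\in nK.$$
Start with $n=\lambda^{2\ell}$ and with $Z$ equal to $n$ times the code. A run of the machine gives an integer execution, and any execution gives a path $Z/n$.

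For ii, start from the codes of the first two configurations of a run.

For iii, add to the machine a state, numbered 0, in which it remains and always appends $00$. Replace halting by a move to this state, and build the polytope for the new machine. Its run reaches $r=0$ exactly when the old machine halts.

If a path from a code has $r=y_1=0$ at time $T$, then $\Phi(z_T)\le0$. Eq 7 gives $\Phi(z_T)\ge\sum_{t<T}\mu_t$. So all these $\mu_t$ vanish, and the path is the run. ∎

The results have three limits. The number of lags $L$ is enormous, and nothing is claimed for small $L$. Total constraints with $\beta<1$ over all measurable rules are not covered. Corollary 2(i) concerns a given initial state, and does not settle whether termination from all initial states is decidable.

## Appendix A

## A UNIVERSAL QUEUE MACHINE

We prove Lemma 2. Fix a universal Turing machine. Describe each tape cell by a letter that records its symbol and, if the head is there, the state. One step then replaces each letter by a function $\chi$ of its left neighbor, itself, and its right neighbor. With $\square$ denoting the blank letter, $\chi(\square,\square,\square)=\square$.

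The queue symbols are these letters, a padding symbol $\circ$, and two markers $\#_1,\#_2$. The states are pairs of letters. There is no instruction for reading a letter that carries the halting state. Otherwise, in state $(f,g)$ the instructions are as follows.

| Symbol read | Symbols appended | New state |
|---|---|---|
| a letter $h$ | $\chi(f,g,h),\ \circ$ | $(g,h)$ |
| $\circ$ | $\circ,\ \circ$ | $(f,g)$ |
| $\#_1$ | $\chi(f,g,\square),\ \chi(g,\square,\square)$ | $(\square,\square)$ |
| $\#_2$ | $\#_1,\ \#_2$ | $(f,g)$ |

Start in state $(\square,\square)$ with queue $W\#_1\#_2$, where $W$ is a segment of the initial tape containing the head and all nonblank cells.

Padding affects neither the state nor the order of the other symbols. Ignoring it, one pass through $W\#_1\#_2$ produces $W'\#_1\#_2$ and returns to state $(\square,\square)$. Here $W'$ is the tape one step later, on a segment one cell longer at each end.

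Every symbol in the queue is eventually read unless the machine halts first. Hence the queue machine halts exactly when the Turing machine reaches its halting state. ∎

## REFERENCES

1. A. Charnes and M. J. L. Kirby, "Optimal Decision Rules for the Triangular E Model of Chance-Constrained Programming," Research Analysis Corporation, RAC-TP-226, Sep 1966.
2. A. Charnes and W. W. Cooper, "Deterministic Equivalents for Optimizing and Satisficing under Chance Constraints," Opns. Res. 11: 18–39 (1963).
3. M. J. Eisner, R. S. Kaplan, and J. V. Soden, "Admissible Decision Rules for the E-Model of Chance-Constrained Programming," Mgt. Sci. 17: 337–53 (1971).
4. R. C. Grinold, "Infinite Horizon Programs," Mgt. Sci. 18: 157–70 (1971).
5. J. C. Bean and R. L. Smith, "Conditions for the Existence of Planning Horizons," Math. Opns. Res. 9: 391–401 (1984).
6. C. Moore, "Unpredictability and Undecidability in Dynamical Systems," Phys. Rev. Lett. 64: 2354–57 (1990).
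7. P. Koiran, M. Cosnard, and M. Garzon, "Computability with Low-Dimensional Dynamical Systems," Theoret. Comput. Sci. 132: 113–28 (1994).
8. P. Narendran, "Solving Linear Equations over Polynomial Semirings," Proc. Logic in Computer Science, 1996.
9. A. M. Ben-Amram, S. Genaim, and A. N. Masud, "On the Termination of Integer Loops," ACM Trans. Program. Lang. Syst. 34 (4) (2012).
10. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the Decidability of Reachability in Linear Time-Invariant Systems," Proc. Hybrid Systems: Computation and Control, 2019.
11. A. A. Ahmadi and O. Günlük, "Robust-to-Dynamics Optimization," arXiv:1805.03682.
12. J. Ouaknine and J. Worrell, "Positivity Problems for Low-Order Linear Recurrence Sequences," Proc. Symposium on Discrete Algorithms, 2014.
13. M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, N. J., 1967.
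14. E. Balas, "Disjunctive Programming," Ann. Discrete Math. 5: 3–51 (1979).
15. H. D. Sherali and W. P. Adams, "A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems," SIAM J. Discrete Math. 3: 411–30 (1990).
16. A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," Math. Opns. Res. 26: 193–205 (2001).
17. D. Yarotsky, "Error Bounds for Approximations with Deep ReLU Networks," Neural Networks 94: 103–14 (2017).
18. A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, Berkeley, Calif., 1951.
19. R. Vidal, S. Schaffert, J. Lygeros, and S. Sastry, "Controlled Invariance of Discrete Time Systems," Proc. Hybrid Systems: Computation and Control, 2000.
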